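# Learning an Understandable ReLU Neural Network Is Tractable with Two Features and NP-Hard with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive ReLU network is understandable because each feature acts through its own spline. This paper determines the number of features for which such a network can be learned efficiently. Suppose that $N$ examples are classified correctly by an additive network with $p$ neurons. With two features, a polynomial-time algorithm finds a correct additive network with $O(p^3\log N)$ neurons. With three features, nearly one neuron per example is computationally necessary. For every $\varepsilon>0$, it is NP-hard to distinguish samples fitted by $N^{\varepsilon}$ neurons from samples on which every additive network with $N^{1-\varepsilon}$ neurons has cross-entropy at least $(1-\varepsilon)\log 2$ and makes more than $N^{1-\varepsilon}$ mistakes. Hence, unless NP = RP, three-feature additive networks cannot be PAC learned by any polynomial-time algorithm that returns an additive spline, although non-additive networks learn them in polynomial time.

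## 1. Introduction

Additive classifiers are a standard choice when predictions must be inspected by a human. They include generalized additive models (Hastie & Tibshirani, 1986), additive MARS (Friedman, 1991), boosted shape functions (Lou et al., 2012) and neural additive models (Agarwal et al., 2021). A common argument in their favor is that an accurate interpretable model often exists, so that a black box is unnecessary (Rudin, 2019). This argument requires that the interpretable model can also be found.

Guyomard et al. (2023) address this requirement with SATURNN, a ReLU network in which each neuron reads one feature. Their aim is to replace greedy knot selection by the minimization of a global criterion, with guaranteed convergence. They approach it by letting the width grow until the network is close to a kernel logistic regression. The resulting splines can have a knot at every observed value. It remains to know whether a guarantee is possible for a model whose size is comparable to that of the best explanation.

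Existing complexity results do not answer this question. Training small fully connected networks is NP-hard in unbounded dimension (Blum & Rivest, 1992; Goel et al., 2021). The closest result is due to Froese & Hertrich (2023), who prove NP-hardness in dimension two. Their theorem concerns oblique neurons, an exact width and an exact fit, and they leave additive approximation of the loss open. Selecting few columns of an arbitrary matrix with $n$ columns is hard within $2^{\log^{1-\delta}n}$ under quasi-polynomial reductions (Arora et al., 1997; Amaldi & Kann, 1998; Foster et al., 2015). Those bounds do not concern the structured matrices generated by a few features, and they do not exclude learners of arbitrary polynomial size. Bassan et al. (2025) study the complexity of explaining an additive model that is already given.

This paper makes three contributions. The first is an algorithm for two features that recovers a correct SATURNN with $O(p^3\log N)$ neurons, with no assumption on margins, weights or the input distribution. The second is a hardness theorem for three features with the optimal exponents $N^\varepsilon$ and $N^{1-\varepsilon}$, since width $N$ is always tractable. It applies to every additive model, even when only one of its three shape functions has to be simple. The third is a dichotomy for learning: unless NP = RP, SATURNN can be learned efficiently with additive splines if and only if it has at most two features. In every fixed dimension it can be learned by a non-additive network. Separations that depend on the output representation go back to Pitt & Valiant (1988). Here the representation that causes the difficulty is the one chosen for interpretability.

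Section 2 defines the model. Section 3 treats two features and Section 4 treats three. Section 5 derives the consequences for learning, and Section 6 concludes. The proofs are in the appendices.

## 2. Additive Modeling

A sample consists of $N$ examples $(x^{(i)},y^{(i)})\in\mathbb Q^d\times\{0,1\}$. A score $\psi$ predicts the label $1$ when $\psi(x)>0$ and the label $0$ otherwise. Its *margin* on $(x,y)$ is $(2y-1)\psi(x)$, and its cross-entropy is

$$\mathcal L(\psi)=\frac1N\sum_{i=1}^N \ell\big((2y^{(i)}-1)\psi(x^{(i)})\big),\qquad \ell(z)=\log(1+e^{-z}).$$

The zero score has loss $\log2$. If all margins are at least $1$, then $\mathcal L(t\psi)\le e^{-t}$ for every $t>0$.

### 2.1. SATURNN

A score is *additive* if $\psi(x)=\sum_{j=1}^d f_j(x_j)$. The $f_j$ are its *shape functions*. With $\phi(t)=\max\{0,t\}$, the SATURNN score of width $p$ is

$$\psi(x)=\frac1{\sqrt p}\Big[\beta_0+\sum_{k=1}^p\beta_k\,\phi(s_kx_{\upsilon(k)}+b_k)\Big],\qquad s_k\in\{-1,1\},\quad \upsilon(k)\in\{1,\dots,d\}. \tag{1}$$

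Its shape functions are continuous and piecewise affine, with at most $p$ knots in total. Conversely, on a bounded set, such shape functions can be written as in (1) whenever each feature receives one more neuron than it has knots. The signs can be prescribed, because $\phi(-t)=\phi(t)-t$. Drawing the signs and selectors at random, as Guyomard et al. do, therefore costs only a constant factor in width when $d$ is fixed. We treat them as free.

A *peak* of a function $f$ is an integer $t$ such that $f(t)>\max\{f(t-1),f(t+1)\}$. The intervals $(t-1,t+1)$ of distinct peaks are disjoint, and for a piecewise affine function each contains a knot. A shape function of (1) thus has at most $p$ peaks.

### 2.2. Training with one neuron per example

On the sample, the additive scores form a vector space of dimension at most $N$. It is spanned by the constant function and the functions $\phi(x_j-x_j^{(i)})$, and Gaussian elimination extracts a basis. At width $N$, training is therefore an ordinary logistic regression. If some additive score makes no mistake, linear programming finds a network of width $N$ with all margins at least $1$. The question is how far below $N$ the width can be brought in polynomial time.

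## 3. Training with Two Features

In this section $d=2$, and some unknown SATURNN of known width $p\ge1$ makes no mistake on the sample. Let $q=p+4$.

### 3.1. Potentials and level cuts

Let $V_j$ be the set of observed values of feature $j$, and let $V$ be the disjoint union of $V_1$ and $V_2$. An additive score defines a *potential* $\pi$ on $V$, equal to $f_1$ on $V_1$ and to $-f_2$ on $V_2$. Then $\psi(a,b)=\pi(a)-\pi(b)$.

An example $(a,b)$ defines an *arc* $b\to a$ if its label is $1$, and an arc $a\to b$ otherwise. Its margin is the increase of $\pi$ along this arc. A *link* is a pair of consecutive elements of $V_1$ or of $V_2$. The *runs* of a set $W\subseteq V$ are its connected components under links.

The level sets of the unknown potential respect all arcs and cut few links. The next lemma finds a set with the same properties by the minimum-cut method for closed sets (Picard, 1976).

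**Lemma 3.1** (Level cut). *For every $W\subseteq V$ with $|W|\ge2$, one can compute in polynomial time a partition $W=W^-\sqcup W^+$ such that:*

1. *no arc goes from $W^+$ to $W^-$;*
2. *at most $q$ links join $W^-$ to $W^+$;*
3. *each part has at least $|W|/(3q)$ elements.*

*Proof.* See Appendix A. □

### 3.2. Recursive training

Call $W$ *resolved* if some potential on $W$ is an affine function of the feature value on each run, and increases by at least $1$ along every arc inside $W$. This is a linear feasibility problem.

The algorithm starts from $V$ and splits every unresolved set with Lemma 3.1. It then stacks the potentials of the resolved sets one above another. Recursive directed cuts are classical for ordering problems (Leighton & Rao, 1999). The additional observation here is that only a set containing a true knot can be unresolved, which keeps the recursion narrow.

**Theorem 3.2** (Tractability with two features). *If a SATURNN of width $p$ makes no mistake on a sample in $\mathbb Q^2$, a deterministic polynomial-time algorithm finds a SATURNN with all margins at least $1$ and width at most*

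$$4+2pq(1+3q\log N)=O(p^3\log 2N).$$

*Proof.* See Appendix B. □

## 4. Hardness with Three Features

The reduction is from 3SAT and has three stages. We build a linear system whose nonnegative solutions are necessarily spread out when the formula is unsatisfiable. We then arrange copies of it along a tree. Finally, we encode the resulting inequalities as examples with three features.

Several ingredients come from earlier work. The local system is a relaxation of the type of Sherali & Adams (1990), and its soundness rests on the expanders of Guruswami et al. (2009). Gap amplification by self-composition appears in Arora et al. (1997). Gaps obtained without the PCP theorem, from dispersers or from short lists of answers, appear in Umans (1999) and Barto & Kozik (2022). We also recall that tables of codeword symbols are used in a polynomial-factor hardness proof for the closest vector problem announced by OpenAI in 2026; no result of that work is used here.

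Fix $\varepsilon\in(0,1)$ and let $m=\lceil19/\varepsilon\rceil$. Let $\Phi$ be a 3-CNF formula. After adding unused variables, it has $n$ variables and at most $n$ clauses, where $n\ge m$ is a power of two. Set

$$D=n^{7m},\qquad h=n^{7m-7},\qquad Q=D^m,\qquad L=h^m=Q/D,\qquad \delta=n^{-5}.$$

Since $m$ is fixed, $Q$ is polynomial in $n$.

### 4.1. The local system

Let $P$ be an irreducible polynomial of degree $n$ over $\mathbb F_D$. In characteristic two it can be found in deterministic polynomial time (Shoup, 1990). For a polynomial $\omega$ of degree less than $n$ and a *seed* $\xi\in\mathbb F_D$, define

$$H_\xi(\omega)=\big((\omega^{h^i}\bmod P)(\xi)\big)_{i=0}^{m-1}\in\Sigma:=\mathbb F_D^m .$$

Theorem 3.3 of Guruswami et al. (2009) states that every set $S$ of at most $h^m$ such polynomials satisfies $\sum_\xi|H_\xi(S)|\ge\big(D-(n-1)(h-1)m\big)|S|$. With our parameters,

$$\sum_{\xi\in\mathbb F_D}|H_\xi(S)|\ge(1-\delta)D|S|\qquad\text{whenever }|S|\le L. \tag{2}$$

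We identify an assignment $\omega\in\mathbb F_2^n$ with the polynomial having these coefficients. Since $h$ is a power of two, $H_\xi$ is $\mathbb F_2$-linear. Let $\mathcal F$ consist of the following $\mathbb F_2$-linear maps from $\mathbb F_2^n$ to $\Sigma$:

- the $D$ maps $H_\xi$;
- the parity map $\omega\mapsto\sum_i\omega_i$;
- for each clause $c$, a map $\lambda_c$ that lists the values of the variables of $c$.

A *query* is a pair $(\lambda,I)$, where $\lambda\in\mathcal F$ and $I$ is a dyadic interval of $[n]=\{1,\dots,n\}$. The answer of $\omega$ to this query is $\lambda(\omega_I)$, where $\omega_I$ agrees with $\omega$ on $I$ and is zero elsewhere. There are fewer than $D^2$ queries.

A *view* is a set $B$ of at most five queries. A map $g:B\to\Sigma$ is an *admissible answer* if it lists the answers of some $\omega$ that satisfies every clause $c$ with $(\lambda_c,[n])\in B$. This can be tested by enumerating the values of at most fifteen variables and solving linear equations. Restrictions of admissible answers are admissible.

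The *local system* has a real variable $v(B,g)$ for each view and each admissible answer. The variable $z$ of the empty view is its *unit*. The variables with $|B|=1$ are its *outputs*. Its equations are

$$\sum_{g:\ g|_{B'}=g'}v(B,g)-v(B',g')=0\qquad(B'\subsetneq B,\ \ g'\text{ admissible for }B'). \tag{3}$$

The numbers of variables and of equations are each at most $32D^{10}Q^5\le Q^6$. Each equation has at most $Q^5+1$ terms, and there are at most $D^2Q$ outputs.

A satisfying assignment gives a solution for any value of the unit: set $v(B,g)=z$ on its own answers and $v(B,g)=0$ elsewhere. Fewer than $D^2$ outputs are then nonzero. An unsatisfiable formula forces many more.

**Lemma 4.1** (Spreading of the outputs). *Let $\Phi$ be unsatisfiable and let $\tau>0$. Suppose that every variable is at least $-\tau$, that every equation (3) holds within $\tau$, and that $z\ge Q^{12}\tau$. Then more than $L/4$ outputs are at least $Q^{-2}z$.*

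*Proof.* See Appendix C. □

### 4.2. The tree of inequalities

Build a rooted tree of depth $m$. Each node of depth less than $m$ carries a copy of the local system and has one child for each output. That output serves as the unit of the child, and all the other variables of the child are new. A leaf with unit $z$ carries only two new variables, its *guards* $z^-$ and $z^+$.

Introduce a slack variable $\eta$, and form the following list of strict inequalities. Repeated inequalities are listed consecutively.

1. **Scale inequalities.** Define $J$ by $2^{J-1}=Q^{2m+12}$. Take variables $u_0,\dots,u_J$, where $u_0=\eta$ and $u_J$ is the unit of the root. List $u_0>0$ and $u_{i+1}-2u_i>0$ for $0\le i<J$, each $2Q^m$ times.
2. **Node inequalities.** At an internal node, list $\eta+v>0$ for each of its variables $v$, and $\eta\pm E>0$ for each left-hand side $E$ of (3). At a leaf, list $\eta-z^->0$ and $\eta-z^+>0$. A node of depth $j$ has *weight* $2Q^{m-j}$, and each of its inequalities is repeated that many times.
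3. **Chain inequalities.** Let $M_1=Q^{m+10}$. Take $\rho_0,\dots,\rho_{M_1}$, where $\rho_0=0$ and $\rho_{M_1}=\eta$. List $\rho_i-\rho_{i-1}>0$ once for each $i=1,\dots,M_1$, in this order.

There are at most $(D^2Q)^j\le Q^{j+2}$ nodes of depth $j$, and $J+1\le Q$. The first two groups therefore have total length

$$M_0\le 2Q^{m+1}+6(m+1)Q^{m+8}\le Q^{m+9}.$$

Write $M=M_0+M_1$.

Given values of the variables, call a node *$\tau$-sound* if all its inequalities hold when $\eta$ is replaced by $\tau$ and $>$ by $\ge$. Call a leaf *raised* if $z>\max\{z^-,z^+\}$.

**Lemma 4.2** (Propagation along the tree). *Let $\Phi$ be unsatisfiable, let $\tau>0$, and suppose that $u_J\ge Q^{2m+12}\tau$. If fewer than $Q^{m-2}$ leaves are raised, the nodes that are not $\tau$-sound have total weight at least $Q^{m-2}$.*

*Proof.* See Appendix D. □

### 4.3. Encoding with three features

Add a dummy variable $o$ whose value is always zero, and identify $\rho_0$ with it. Number all variables $1,2,3,\dots$ so that $z^-,z,z^+$ are consecutive for each leaf, and so that $\rho_1,\dots,\rho_{M_1-1}$ are consecutive. Write $v(a)$ for the value of variable number $a$.

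Let $r=Q^6$. After padding with $o$, the $t$-th inequality reads

$$S_t(v):=\sum_{s=1}^r v(a_{t,s})-\sum_{s=1}^r v(c_{t,s})>0 .$$

In every node inequality we take $a_{t,1}=\eta$. In every chain inequality the two variables occupy the positions $s=1$. The $2r$ numbers $v(a_{t,s}),v(c_{t,s})$ form the *slot vector* of inequality $t$.

Put $\langle t,s\rangle=(s-1)M+t$ for $1\le s\le r$, and $\langle t,r+1\rangle=\langle t,1\rangle$. For each $t$ and each $s\le r$, the sample contains

$$\big(a_{t,s},\langle t,s\rangle,\langle t,s\rangle\big)\text{ with label }1,\qquad \big(c_{t,s},\langle t,s+1\rangle,\langle t,s\rangle\big)\text{ with label }0. \tag{4}$$

Its size $N=2rM$ satisfies $Q^{m+16}\le N\le Q^{m+17}$, and all coordinates lie in $\{1,\dots,N\}$. The first feature stores the variables. The other two store partial sums, which cancel around the cycle formed by the examples of one inequality.

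**Lemma 4.3** (Cycle identity).

1. *For any additive score, let $v(a)=f_1(a)-f_1(o)$. The margins of the $2r$ examples of inequality $t$ sum to $S_t(v)$.*
2. *Conversely, let $f_1=v$ take values in $[0,\Lambda]$, with $v(o)=0$. There are $f_2,f_3$, bounded by $3r\Lambda$, for which each example of inequality $t$ has margin $S_t(v)/(2r)$. For each $s$, the values $f_2(\langle t,s\rangle)$ and $f_3(\langle t,s\rangle)$ are linear functions of the slot vector of $t$, with coefficients independent of $t$.*

*Proof.* See Appendix E. □

The three lemmas yield the main result.

**Theorem 4.4** (Hardness with three features). *For every $\varepsilon\in(0,1)$, a deterministic polynomial-time reduction maps a 3-CNF formula $\Phi$ to a sample of $N$ examples with features in $\{1,\dots,N\}^3$, such that:*

1. *If $\Phi$ is satisfiable, a SATURNN of width at most $N^\varepsilon$, with parameters bounded by $N^5$, has all margins at least $1$.*
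2. *If $\Phi$ is unsatisfiable, every additive score whose first shape function has at most $N^{1-\varepsilon}$ peaks makes more than $N^{1-\varepsilon}$ mistakes and satisfies $\mathcal L(\psi)\ge(1-\varepsilon)\log2$. This includes every SATURNN of width at most $N^{1-\varepsilon}$.*

*Proof.* See Appendix F. □

Thus, even when $N^\varepsilon$ neurons can drive the loss to zero, it is NP-hard to improve appreciably on the zero score with $N^{1-\varepsilon}$ neurons. By Section 2.2, the exponent $1-\varepsilon$ cannot be replaced by $1$ unless P = NP. The conclusion persists under the ball constraint of Guyomard et al. when its radius is a large enough polynomial in $N$. It makes no claim about a fixed radius, which is their kernel regime.

## 5. Consequences for Learning

We use the PAC model of Valiant (1984), with $d$ fixed. A *learner* receives $p$, a bit length $\kappa$ and an accuracy $\alpha$. It draws independent examples from an arbitrary distribution on $\{0,\dots,2^\kappa\}^d$, labeled by an unknown SATURNN of width $p$. In time polynomial in $p$, $\kappa$ and $1/\alpha$, it must return, with probability at least $2/3$, a classifier of error at most $\alpha$.

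The learner is *additive* if it returns an additive score with piecewise polynomial shape functions, given by their rational breakpoints and lists of coefficients. The pieces need not join continuously. Their number and degrees are limited only by the running time.

This output format covers SATURNN at any polynomial width and with any optimizer. It also covers the logistic and kernel approximations of Guyomard et al., additive MARS, boosted stumps, and neural additive models with ReLU subnetworks of bounded depth.

**Theorem 5.1** (Learning dichotomy).

1. *For $d\le2$, there is an additive learner, and its output is a SATURNN.*
2. *For $d\ge3$, there is no additive learner unless NP = RP.*
3. *For every fixed $d$, there is a learner whose output is a non-additive ReLU network with two hidden layers.*

*Proof.* See Appendix G. □

The third statement is an application of the covering method of Blumer et al. (1989). It shows that with three features, accurate prediction is possible from polynomially many examples and in polynomial time. The intractable task is to express an accurate predictor additively, even though the labels come from a small additive model.

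## 6. Conclusion

The search for an understandable ReLU network changes complexity between two and three features. With two, every correct small network can be matched efficiently by one of comparable size. With three, an efficient algorithm needs almost one neuron per example in the worst case, and other families of univariate splines do not help.

These are worst-case results, and the reduction has a large polynomial degree. The two-feature algorithm assumes that the labels are realizable. The lower bound for learning concerns inverse-polynomial classification error. Noisy labels with two features, constant error with three, and models with pairwise interactions are not settled here.

## A. Proof of Lemma 3.1

*Proof.* We first fix a reference potential $\pi^*$. Start from the unknown network and lower its intercept slightly, so that all margins are positive. Then add a small generic affine function to each shape function. The resulting potential $\pi^*$ is injective on $V$ and strictly increasing along arcs. It extends to continuous piecewise affine functions on the two axes, with at most $p$ knots and $p+2$ pieces in total.

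Choose a threshold that has exactly $\lfloor|W|/2\rfloor$ of the values $\pi^*(W)$ below it, and that equals neither one of these values nor the value of a constant piece. It splits $W$ into a lower and an upper part, each of size at least $|W|/3$. No arc goes from the upper part to the lower part.

Each affine piece meets the threshold at most once. Along the two sorted lists $W\cap V_1$ and $W\cap V_2$, the part therefore changes at most $p+2$ times in total. So at most $p+2$ links join the two parts, and the lists decompose into at most $q$ blocks, each contained in one part. Each part then contains a *window*, meaning $\lceil|W|/(3q)\rceil$ consecutive elements of one list.

The algorithm enumerates all ordered pairs of disjoint windows. For each pair it computes a minimum directed cut on $W$, with the first window forced to the source side $W^+$ and the second to the sink side $W^-$. Arcs have infinite capacity, and links have capacity $1$ in both directions. By the previous paragraph, some pair gives a cut of capacity at most $q$. Any such cut has the three required properties. □

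## B. Proof of Theorem 3.2

*Proof.* If $\pi^*$ is affine on every run of $W$, a large multiple of $\pi^*$ shows that $W$ is resolved. An unresolved set therefore has a knot of $\pi^*$ inside the convex hull of one of its runs. The sets at a given depth of the recursion are disjoint, and so are the convex hulls of their runs on each axis. Hence at most $p$ sets are unresolved at each depth.

By Lemma 3.1, a set at depth $j$ has at most $2Ne^{-j/(3q)}$ elements. An unresolved set has at least two, so its depth is at most $3q\log N$. There are thus at most $p(1+3q\log N)$ splits, each cutting at most $q$ links. The total number of runs of the final sets is two plus the number of cut links, which is at most

$$2+pq(1+3q\log N).$$

Order the final sets so that $W^-$ precedes $W^+$ at every split. Every arc between different final sets then goes forward. Add a constant to the potential of each set so that its minimum exceeds all values on earlier sets by at least $1$. The resulting potential on $V$ increases by at least $1$ along every arc, and it is affine on every final run.

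Interpolate linearly along each axis. On the range of the data, each shape function is a constant plus a combination of functions $\phi(x_j-a)$, where $a$ is an endpoint of a run. Two neurons per run therefore suffice. The algorithm solves polynomially many linear programs and minimum-cut problems. □

## C. Proof of Lemma 4.1

*Proof.* Suppose that at most $L/4$ outputs are at least $Q^{-2}z$. We decode an assignment from the variables, one dyadic level at a time, and reach a contradiction.

**Local measures.** Define a nonnegative measure on the admissible answers of each view by $\nu_B(g)=\max\{v(B,g),0\}/z$. Taking positive parts changes each variable by at most $\tau$, so the $\nu_B$ satisfy each equation (3) within $(Q^5+2)Q^{-12}$. Summing over at most $Q^5$ answers gives

$$|\nu_B(\mathcal E)-\nu_{B'}(\mathcal E)|\le\delta \tag{5}$$

whenever $B'\subseteq B$ and the event $\mathcal E$ depends only on the answers to $B'$. In particular, each $\nu_B$ has total mass within $\delta$ of $1$.

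Write $Y_a$ for the answer to a query $a$. Write $\Pr[\mathcal E]$ for the measure of $\mathcal E$ in the view made of the queries that appear in its definition. Suppose that $\mathcal E_0,\dots,\mathcal E_k$ involve at most five queries in total, and that on admissible answers to these queries $\mathcal E_0$ implies one of $\mathcal E_1,\dots,\mathcal E_k$. The union bound in the common view, together with (5), gives

$$\Pr[\mathcal E_0]\le\sum_{i=1}^k\Pr[\mathcal E_i]+(k+1)\delta. \tag{6}$$

**Induction claim.** Let $e_0=0$ and $e_{j+1}=8e_j+26\delta$. For every dyadic interval $I$ of length $2^j$, there are a query $a_I$ and an $\mathbb F_2^n$-valued function $X_I$ of the single answer $Y_{a_I}$ such that

$$\Pr\big[Y_{(\lambda,I)}\ne\lambda(X_I)\big]\le e_j\qquad\text{for all }\lambda\in\mathcal F. \tag{7}$$

For $I=\{i\}$, let $a_I$ be the parity query on $I$. Let $X_I$ have its answer in coordinate $i$ and zeros elsewhere. The event in (7) then contains no admissible answer.

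Now let $I$ have halves $I'$ and $I''$ for which the claim holds with bound $e$. Put $X=X_{I'}+X_{I''}$, which is a function of two answers, and let $\mu$ be its image measure on $\mathbb F_2^n$. Admissible answers satisfy $Y_{(\lambda,I)}=Y_{(\lambda,I')}+Y_{(\lambda,I'')}$. Applying (6) to these three queries together with $a_{I'}$ and $a_{I''}$ gives

$$\Pr\big[Y_{(\lambda,I)}\ne\lambda(X)\big]\le2e+3\delta\qquad\text{for all }\lambda\in\mathcal F. \tag{8}$$

It remains to recover $X$ from one answer.

**The measure $\mu$ is concentrated on a short list.** For each seed $\xi$, let $T_\xi$ be the set of answers to $(H_\xi,I)$ of measure at least $Q^{-2}$. By assumption $|T_\xi|\le L/4$. The other answers have total measure at most $Q^{-1}\le\delta$. By (6) and (8),

$$\mu\{\omega:H_\xi(\omega)\notin T_\xi\}\le2e+7\delta .$$

Let $S$ be the set of $\omega$ such that $H_\xi(\omega)\in T_\xi$ for at least half of the seeds. Averaging over $\xi$ gives $\mu(\mathbb F_2^n\setminus S)\le4e+14\delta$.

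Moreover $|S|<L$. Otherwise, a subset $S'\subseteq S$ of size $L$ would satisfy

$$\sum_\xi|H_\xi(S')|\le\sum_\xi|T_\xi|+\#\{(\omega,\xi):\omega\in S',\ H_\xi(\omega)\notin T_\xi\}\le\frac{DL}4+\frac{DL}2,$$

which contradicts (2).

**One seed decodes most of the list.** Order $S$ as $\omega^1,\omega^2,\dots$ by nonincreasing $\mu$-mass. Let $\mathrm{Dec}_\xi(g)$ be the first element whose image under $H_\xi$ is $g$, or zero if there is none. Among the first $k$ elements, exactly $k-|H_\xi(\{\omega^1,\dots,\omega^k\})|$ fail to satisfy $\mathrm{Dec}_\xi(H_\xi(\omega))=\omega$.

Let $\epsilon_i$ be the fraction of seeds for which $\omega^i$ fails. By (2), $\sum_{i\le k}\epsilon_i\le\delta k$ for every $k$. Since the masses are nonincreasing, summation by parts gives

$$\sum_i\mu(\omega^i)\,\epsilon_i\le\delta\,\mu(S)\le2\delta .$$

Hence some seed $\xi$ satisfies

$$\Pr\big[\mathrm{Dec}_\xi(H_\xi(X))\ne X\big]\le4e+16\delta. \tag{9}$$

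Set $a_I=(H_\xi,I)$ and $X_I=\mathrm{Dec}_\xi(Y_{a_I})$. The event $Y_{(\lambda,I)}\ne\lambda(X_I)$ implies one of

$$Y_{(\lambda,I)}\ne\lambda(X),\qquad Y_{a_I}\ne H_\xi(X),\qquad \mathrm{Dec}_\xi(H_\xi(X))\ne X .$$

At most four queries are involved. By (6), (8) and (9), its measure is at most

$$2(2e+3\delta)+(4e+16\delta)+4\delta=8e+26\delta .$$

This proves the claim.

**Contradiction.** For $I=[n]$, the bound in (7) is $26\delta(n^3-1)/7\le4n^3\delta$. An admissible answer to $(\lambda_c,[n])$ satisfies the clause $c$. Therefore (6) gives

$$\Pr[X_{[n]}\text{ violates }c]\le(4n^3+2)\delta .$$

These events all belong to the view $\{a_{[n]}\}$, and they cover it because $\Phi$ is unsatisfiable. Thus $1-\delta\le n(4n^3+2)\delta=4/n+2/n^4$. This is false, since $n\ge32$. □

## D. Proof of Lemma 4.2

*Proof.* Call a node of depth $j$ *active* if its unit is at least $Q^{2(m-j)+12}\tau$. The root is active. By Lemma 4.1, an active and $\tau$-sound internal node has more than $L/4$ active children. An active and $\tau$-sound leaf is raised, because its guards are at most $\tau$.

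Suppose that at every depth at least half of the active nodes are $\tau$-sound. By induction, depth $j$ has at least $(L/8)^j$ active nodes. The number of raised leaves is then at least

$$\frac12\Big(\frac L8\Big)^m=\frac{Q^{m-1}}{2\cdot8^m}\ge Q^{m-2},$$

contrary to the hypothesis.

So there is a first depth $j$ at which more than half of the active nodes are not $\tau$-sound. This depth still has at least $(L/8)^j$ active nodes. Those that are not $\tau$-sound have total weight at least

$$\frac12\Big(\frac L8\Big)^j\cdot2Q^{m-j}=\frac{Q^m}{(8D)^j}\ge\frac{Q^{m-1}}{8^m}\ge Q^{m-2}.\qquad\square$$

## E. Proof of Lemma 4.3

*Proof.* Fix $t$, and write $A_s=f_2(\langle t,s\rangle)$ and $C_s=f_3(\langle t,s\rangle)$. The two examples in (4) have margins

$$f_1(a_{t,s})+A_s+C_s\qquad\text{and}\qquad-f_1(c_{t,s})-A_{s+1}-C_s .$$

In the sum over $s$, the terms $C_s$ cancel, and so do the terms $A_s$ because $A_{r+1}=A_1$. Subtracting $f_1(o)$ from $f_1$ does not change what remains. This proves the first statement.

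For the second, let $\sigma=S_t(v)/(2r)$ and define

$$A_1=0,\qquad A_{s+1}=A_s+v(a_{t,s})-v(c_{t,s})-2\sigma,\qquad C_s=\sigma-v(a_{t,s})-A_s .$$

Then $A_{r+1}=0=A_1$, and every margin equals $\sigma$. Different inequalities use different arguments of $f_2$ and $f_3$, so these definitions do not conflict. They are linear in the slot vector. Finally $|\sigma|\le\Lambda/2$, which gives $|A_s|\le2r\Lambda$ and $|C_s|\le3r\Lambda$. □

## F. Proof of Theorem 4.4

*Proof.* The sample (4) is computed in polynomial time. From $Q^{m+16}\le N\le Q^{m+17}$ and $m\ge19/\varepsilon$ we obtain

$$Q^{16}\le N^\varepsilon,\qquad Q^{m-2}>N^{1-\varepsilon},\qquad 1/Q\le\varepsilon. \tag{10}$$

**Satisfiable case: margins.** Set $\rho_i=2ri$, so that $\eta=2rM_1$. Set $u_i=3^i\eta$ and $\Lambda=u_J$. At each internal node, use the solution of the local system given by a fixed satisfying assignment. Set all guards to zero.

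All values lie in $[0,\Lambda]$ and all equations (3) hold exactly. Every inequality therefore has $S_t(v)\ge2r$. Lemma 4.3 provides an additive score with all margins at least $1$.

**Satisfiable case: size.** A node with zero unit has only zero variables. A node with nonzero unit has fewer than $D^2$ children with nonzero unit. So at most $\sum_{j\le m}D^{2j}\le2Q^2$ nodes have nonzero unit.

Interpolate the shape functions linearly between integers, and extend them by constants. The function $f_1$ is affine on the block $\rho_1,\dots,\rho_{M_1-1}$, and it is nonzero at no more than $2Q^8+Q$ other numbered variables. It has at most $Q^9$ knots.

At a node with zero unit, every inequality has the slot vector $(\eta,0,\dots,0)$. The other node inequalities and the scale inequalities form at most $6Q^8+Q$ blocks of identical copies. Along the chain, the slot vector is affine in $t$. Thus $\{1,\dots,M\}$ splits into at most $Q^9$ intervals on each of which the slot vector is affine in $t$.

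By Lemma 4.3 and the definition of $\langle t,s\rangle$, the set $\{1,\dots,rM\}$ splits into at most $rQ^9=Q^{15}$ intervals on which $f_2$ and $f_3$ are affine. Each of these two functions has at most $2Q^{15}$ knots. The score is therefore a SATURNN of width at most $Q^{16}\le N^\varepsilon$.

Its biases are bounded by $N$. Its intercept and its changes of slope are bounded by $12r\Lambda$, and $\Lambda\le4^JN=4Q^{4m+24}N$. After multiplication by $\sqrt p\le Q^8$, the coefficients in (1) are at most $48Q^{4m+38}N\le N^5$.

**Unsatisfiable case: mistakes.** Let $\psi$ be additive, with at most $N^{1-\varepsilon}$ peaks in $f_1$. Give the variables the values $v(a)=f_1(a)-f_1(o)$. A raised leaf is a peak of $f_1$, so by (10) fewer than $Q^{m-2}$ leaves are raised.

If the examples of inequality $t$ are all classified correctly, their margins are nonnegative, and those with label $1$ are positive. Then $S_t(v)>0$ by Lemma 4.3. Each violated entry of the list thus accounts for a distinct mistake.

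If a scale inequality is violated, there are at least $2Q^m$ mistakes. Otherwise $\eta>0$ and $u_J>2^J\eta$, so Lemma 4.2 applies with $\tau=\eta$. A node that is not $\eta$-sound has a violated inequality, which is repeated as many times as the weight of the node. In both cases there are at least $Q^{m-2}>N^{1-\varepsilon}$ mistakes.

**Unsatisfiable case: cross-entropy.** Let $\gamma\ge0$ be the smallest nonnegative number such that $S_t(v)\ge-\gamma$ for all scale and node inequalities. We claim that $\eta\le3\gamma$.

Suppose instead that $\eta>3\gamma$, and put $\tau=\eta+\gamma>0$. Every node is $\tau$-sound. The scale inequalities give $u_{i+1}-\gamma\ge2(u_i-\gamma)$, and hence

$$u_J\ge2^J(\eta-\gamma)\ge2^{J-1}(\eta+\gamma)=Q^{2m+12}\tau .$$

Lemma 4.2 now produces a node that is not $\tau$-sound. This contradiction proves the claim.

The loss satisfies $\ell(z)\ge\max\{0,\,-z,\,\log2-z/2\}$, the last bound being its tangent at zero. The $2rM_1$ examples of the chain have margins summing to $\eta$, so their total loss is at least $2rM_1\log2-\eta/2$. If $\gamma>0$, some scale or node inequality has $S_t(v)=-\gamma$. It is listed at least twice, and the examples of each copy have total loss at least $\gamma$. In all cases,

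$$N\,\mathcal L(\psi)\ge2rM_1\log2-\frac\eta2+2\gamma\ge2rM_1\log2 .$$

Since $N=2r(M_0+M_1)$ and $M_0\le M_1/Q$, we conclude from (10) that $\mathcal L(\psi)\ge(1-\varepsilon)\log2$. □

## G. Proof of Theorem 5.1

*Proof.* We use two standard facts.

- Suppose that an algorithm always returns a classifier that is correct on its $N$ examples and is described by at most $s$ bits. By the union bound, its error exceeds $\alpha$ with probability at most $2^{s+1}e^{-\alpha N}$ (Blumer et al., 1987). If $s$ is polynomial in $p$, $\kappa$ and $\log N$, a sample of size polynomial in $p$, $\kappa$ and $1/\alpha$ therefore suffices.
- A feasible system of linear inequalities in $k$ unknowns, with integer coefficients of $O(\kappa)$ bits, has a solution whose bit length is polynomial in $k$ and $\kappa$. Such a solution can be computed in polynomial time (Schrijver, 1986).

**Statement 1.** If $d=1$, add a constant feature. Theorem 3.2 gives a correct network with $O(p^3\log2N)$ neurons, whose knots are observed feature values. Keep these knots and recompute the coefficients by linear programming, requiring margins at least $1$. By the second fact, the result has a description of length polynomial in $p$, $\kappa$ and $\log N$. The first fact completes the proof.

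**Statement 2.** Additional features can be held constant, so it suffices to treat $d=3$. Suppose that an additive learner runs in time $(2p\kappa/\alpha)^C$. Apply Theorem 4.4 with $\varepsilon=1/(4C+1)$. Run the learner on the uniform distribution over the sample, with

$$p=\lceil N^\varepsilon\rceil,\qquad\kappa=\lceil\log_2N\rceil,\qquad\alpha=1/p .$$

Stop it at its time bound, which is at most $N^{3\varepsilon C}$ for large $N$. Accept if it has returned an additive score that makes at most $N^{1-\varepsilon}$ mistakes on the sample.

If $\Phi$ is satisfiable, we accept with probability at least $2/3$, up to a negligible error from sampling with fair coins.

Suppose that $\Phi$ is unsatisfiable. At a peak $t$ of a piecewise polynomial, either $[t-1,t+1]$ contains a breakpoint, or $(t-1,t+1)$ contains a critical point of a nonconstant piece. The number of peaks is thus at most twice the number of breakpoints plus the sum of the degrees. For the returned score this is $O(N^{3\varepsilon C})$, which is less than $N^{4\varepsilon C}=N^{1-\varepsilon}$ for large $N$. By Theorem 4.4 we never accept. Hence 3SAT belongs to RP.

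**Statement 3.** Consider the at most $N^{2d}$ closed boxes whose faces lie at observed feature values. Call a box *good* if some affine function is at least $1$ on its examples with label $1$ and at most $0$ on its examples with label $0$. Linear programming tests this and provides such a function, with integer coefficients of $O(\kappa)$ bits.

The knots of the target divide the space into at most $(p+1)^d$ boxes on which the target is affine. Shrinking each to the bounding box of its examples shows that $(p+1)^d$ good boxes cover the sample. The greedy set-cover algorithm therefore finds a cover by at most $(p+1)^d(1+\log N)$ good boxes.

Predict $1$ at $x$ if some chosen box contains $x$ and its affine function is at least $1$ there. This rule is correct on the sample, and the first fact applies to it.

For one box, the condition is a conjunction of $2d+1$ inequalities $g_i(x)\le0$, where the $g_i$ are affine with integer coefficients. On integer inputs its indicator equals

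$$\phi\Big(1-\sum_i\phi(g_i(x))\Big).$$

The sum of these indicators over the chosen boxes is a ReLU network with two hidden layers that computes the rule. □
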